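# Redundant Neurons, Weight Size, and Overfitting in Multi-Layer Perceptrons: A Pairing Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with more hidden neurons than its target fits part of the noise. Fukumizu proved in 2003 that, with two or more redundant neurons, the likelihood ratio statistic grows at least at the rate $\log n$. Here we determine its asymptotics. Consider tanh networks with $d$ inputs, $k$ redundant neurons and input weights of norm at most $B\le\infty$, trained on $n$ samples with Gaussian noise. For a class of input densities that includes the Gaussians, the statistic equals $2d\lfloor k/2\rfloor\log\min(B,n)+O(\log\log n)$ with probability tending to one. Almost optimal fits arrange their redundant neurons in nearly coincident pairs. Furthermore, with unrestricted weights, the minimal penalty for selecting the width is $d\log n$ per neuron, and BIC is strongly consistent.

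## 1. Introduction

In a regular statistical model, superfluous parameters improve the log-likelihood by a bounded amount. This fails for multi-layer perceptrons, because the parameters of a redundant neuron are not identifiable [1, 2, 3]. Lower bounds of order $\log n$ have been known for over twenty years. They leave open how the improvement depends on the number of redundant neurons, on the dimension and on the size of the weights. In particular, they do not decide whether the Bayesian information criterion (BIC), whose penalty has the same order, finds the true width.

Our main result (Theorem 3.1) answers these questions for tanh networks with one hidden layer. Each *pair* of redundant neurons contributes $2d\log\min(B,n)$, and an unpaired neuron contributes nothing at this order. No bound is imposed on biases or output weights. Most of the work lies in the upper bound, which must cover every way in which neurons of different steepness can cancel one another.

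Section 2 fixes the setting and reviews earlier work. Section 3 proves the main theorem. Section 4 applies it to the form of the overfitting solutions and to width selection. The last section lists what remains open.

## 2. Preliminaries

### 2.1. Least squares for multi-layer perceptrons

A *network* with $m$ neurons is a function on $\mathbb R^d$ of the form
$$f(x)=v_0+\sum_{j=1}^m v_j\tanh \ell_j(x),\qquad \ell_j(x)=w_j\cdot x+b_j .$$
Changing the signs of both $v_j$ and $\ell_j$ leaves $f$ unchanged. We write $\mathcal F_m(B)$ for the networks with $|w_j|\le B$ for all $j$, where $B=\infty$ is allowed.

The data are $y_i=T(x_i)+\tau\xi_i$, $i=1,\dots,n$, under the following assumptions:

- The target $T$ is an *irreducible* network with $m^*\ge0$ neurons: $v_j^*\neq0$, $w_j^*\ne0$, and $\ell_i^*\ne\pm\ell_j^*$ for $i\neq j$.
- The $\xi_i$ are independent standard Gaussians, independent of the inputs, and $\tau>0$.
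- The $x_i$ are independent copies of a vector $X$ with a positive $C^1$ density $\rho$. For some $\beta\ge1$,
$$|\nabla\log\rho(x)|\le\beta(1+|x|)^\beta,\qquad \mathbb E\exp(|X|^{1/\beta})<\infty. \tag{1}$$

Condition (1) holds for nondegenerate Gaussians and their finite mixtures. The bound $B$ may depend on $n$, and always satisfies $B\ge B^*:=\max(1,|w_1^*|,\dots,|w_{m^*}^*|)$. We put $N=\min(B,n)$.

Write $\mathbf f=(f(x_1),\dots,f(x_n))$ and $\mathrm{RSS}(f)=|\mathbf y-\mathbf f|^2$. As in [4], we treat training as the projection of $\mathbf y$ on the set of output vectors in $\mathbb R^n$. The *gain* of $f$ is
$$G(f)=\frac{\mathrm{RSS}(T)-\mathrm{RSS}(f)}{\tau^2}=2\langle\xi,\mathbf g\rangle-|\mathbf g|^2,\qquad g=\frac{f-T}{\tau}. \tag{2}$$
The *degree of overfitting* is $\Lambda_m=\sup_{f\in\mathcal F_m(B)}G(f)$. It is twice the maximal log-likelihood ratio against the truth. By rescaling the output weights, we take $\tau=1$ in the proofs.

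### 2.2. Overfitting with redundant neurons

Let $k=m-m^*$. Fukumizu [1] showed that, for unrestricted weights, $\Lambda_m$ is not bounded in probability when $k\ge1$, and he proved a lower bound of order $\log n$ when $k\ge2$. Hagiwara [2] bounded the training and generalization errors for a pure noise target. Hagiwara and Fukumizu [3] related the degree of overfitting to the weight size in a simple regression model. Pseudo-dimension estimates [5] give $\Lambda_m=O(\log n)$, with a constant far above the BIC penalty.

If all parameters lie in a fixed compact set, the situation is different. Rynkiewicz [6, 7] proved that the statistic is then tight and that BIC is consistent. We know of no earlier determination of the constant for $k\ge2$ without this restriction.

Two related phenomena are known for other models. Free-knot splines on a one-dimensional grid pass from a $\log\log n$ rate to a $\log n$ rate once they have enough knots to form a spike [8]. The sharp constants of scan statistics come from counting nearly orthogonal geometric templates [9], and our lower bound follows that pattern.

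### 2.3. Tools

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,\rho,T,\tau$ and on the number of neurons, but not on $n$ or $B$. Throughout, $n$ is sufficiently large. We write $\mathcal N(U,\varepsilon)$ for the Euclidean covering number.

Networks with at most $M$ neurons have finite pseudo-dimension [5]. We use two standard consequences. The first follows from the relative deviation inequality for VC classes [10], and the second from [11, Theorem 2.6.7].

**(V1)** With probability at least $1-n^{-2}$, every set $E=\{|g|\ge t\}$, where $g$ is such a network and $\mathbb P(X\in E)\ge C\log n/n$, contains at least $n\mathbb P(X\in E)/2$ inputs.

**(V2)** Let $U$ be a set of output vectors of such networks, with $u_i^2\le s_i$ for all $u\in U$. Then $\mathcal N(U,\varepsilon)\le C(1+\varepsilon^{-2}\sum_i s_i)^C$.

Controlling normalized functions through the sum of the $s_i$ is the sensitivity method of Langberg and Schulman [12].

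An *exponential sum* with $J$ terms is a function $P(x)=\sum_{i=1}^J\alpha_ie^{\mu_i\cdot x}$ with real $\alpha_i$ and $\mu_i$. We need the following consequence of the Bernstein inequality of Borwein and Erdélyi [13].

**(BE)** In one variable, $|P'(x)|\le (2J/r)\sup_{[x-r,x+r]}|P|$, whatever the exponents are.

We also use Dudley's entropy bound, Gaussian concentration and Slepian's inequality [11]. Finally, if $Z$ is a sum of independent variables with values in $[0,1]$, then $e^s\le1+2s$ on $[0,1]$ gives
$$\mathbb P(Z>2\,\mathbb EZ+z)\le e^{-z}. \tag{3}$$

## 3. General Analysis

We first show that a network can concentrate on a small set only if two of its neurons nearly coincide. This gives a covering bound for the directions $\mathbf g/|\mathbf g|$. We then show that at most $k$ neurons are free to form such pairs.

**Definition 1.** A neuron is **$A$-tame** on a set $K$ if $\ell_j\ge-A$ throughout $K$, or $\ell_j\le A$ throughout $K$.

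The first proposition is a crude pointwise Remez inequality. Sharp versions for exponential sums are in [14], and a shift argument of the kind used below appears in [15].

**Proposition 3.1.** *Let $K\subset\mathbb R^d$ be a convex body symmetric about $x$. Let $g$ have at most $M$ neurons, all $A$-tame on $K$. Then, for some $c=c(d,M,A)\in(0,1]$,*
$$\operatorname{vol}\{y\in K:|g(y)|\ge c|g(x)|\}\ge c\operatorname{vol}K .$$

*Proof.* Change signs so that $\ell_j\ge-A$ on $K$. Then $Q=\prod_j(1+e^{-2\ell_j})$ lies between $1$ and $(1+e^{2A})^M$ on $K$. Moreover, $P=gQ$ is an exponential sum with $J=2^M$ terms. It suffices to prove the claim for $P$.

For $\eta\in\mathbb R^d$, write $\prod_{i=1}^J(z-e^{\mu_i\cdot\eta})=\sum_{r=0}^Jq_rz^r$. Then
$$\sum_{r=0}^Jq_rP(y+r\eta)=0\quad\text{for all }y. \tag{4}$$
Choose $r_0$ with $|q_{r_0}|$ maximal and take $y=x-r_0\eta$. It follows that $|P(x+r\eta)|\ge|P(x)|/J$ for some integer $r$ with $1\le|r|\le J$.

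Let $\eta$ range over $(K-x)/J$. One value of $r$ serves a set of $\eta$ of volume at least $\operatorname{vol}K/(2J^{d+1})$. The map $\eta\mapsto x+r\eta$ sends this set into $K$ and does not decrease volume. ∎

Next, a steep neuron cannot be cancelled by neurons that are slow or centred elsewhere, however large their output weights are.

**Proposition 3.2.** *There is $\varepsilon_0=\varepsilon_0(M)\in(0,1)$ with the following property. Let $h$ be a network in one variable with at most $M$ neurons. Suppose that each $\ell_j$ has slope at most $1$ in absolute value or has no zero in $[-2,2]$. If $\lambda\ge1/\varepsilon_0$, then*
$$|v\tanh(\lambda s)+h(s)|\ge|v|/4$$
*on a subset of $[-1,1]$ of length at least $\varepsilon_0$.*

*Proof.* We may take $v=1$. Suppose that the set has length less than $\varepsilon_0$. On its complement in $[-1,1]$ we have $|h|\le5/4$.

All neurons of $h$ are $1$-tame on $[-1,1]$. Apply Proposition 3.1 to the intervals $[s-\frac12,s+\frac12]$ with $|s|\le\frac12$. If $\varepsilon_0$ is smaller than the constant there, we obtain $|h|\le C$ on $[-\frac12,\frac12]$.

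Write $h=P/Q$ as in that proof. Then $|Q'|\le C$ on $[-1,1]$. Indeed, if $\ell_j$ is positive on $[-2,2]$, then $\ell_j\ge|w_j|$ on $[-1,1]$, so $|(e^{-2\ell_j})'|\le2|w_j|e^{-2|w_j|}\le1$. The other factors have derivative at most $2e^2$ in absolute value. By (BE), it follows that $|h'|\le C_0$ on $[-\frac14,\frac14]$, where $C_0$ depends only on $M$.

Take $\varepsilon_0\le\min(1/8,1/(4C_0))$. There are points $s_\pm\in\pm[\varepsilon_0,2\varepsilon_0]$ outside the exceptional set. They satisfy
$$2\tanh1\le\tanh(\lambda s_+)-\tanh(\lambda s_-)\le\tfrac12+4C_0\varepsilon_0\le\tfrac32 .$$
This is false, since $2\tanh 1>1.52$. ∎

Put $R_0=(3\log n)^\beta$. By (1), all inputs lie in the ball of radius $R_0$ with probability at least $1-Cn^{-2}$.

*In Definition 2 and Propositions 3.3 and 3.4, we multiply the inputs by $R_0^\beta$.* This divides the input weights by $R_0^\beta$. The inputs then lie in the ball of radius $R=R_0^{\beta+1}$, and the new density satisfies $|\nabla\log\rho|\le C$ on the ball of radius $2R$. Hence, for $|x|\le R$,
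$$\rho(y)\ge c\rho(x)\ \text{ if }|y-x|\le3+\sqrt d,\qquad\text{and so}\qquad\rho(x)\le C. \tag{5}$$

We represent a hyperplane $\{a\cdot x=t\}$, $|a|=1$, by $H=(a,t)$. Let $\|(a,t)\|=|a|+|t|$ and $\operatorname{dist}(H,H')=\min_\pm\|H\pm H'\|$.

**Definition 2.** A neuron is **sharp** if $|w_j|>1$ and $\ell_j$ vanishes somewhere in the ball of radius $2R$. For a sharp neuron, write $\ell_j=|w_j|D_j$, $D_j(x)=a_j\cdot x-t_j$ and $H_j=(a_j,t_j)$. Its **isolation** is
$$\gamma_j=\min\Big(1,\ \min_{l\ne j,\ l\text{ sharp}}\operatorname{dist}(H_j,H_l)\Big).$$

**Proposition 3.3.** *Let $g\in\mathcal F_M(B)$ and $|x|\le R$. For each sharp neuron put $\Delta_j=\max(|D_j(x)|,\gamma_j/R,1/B)$, and let*
$$K_x=\{x+y:\ |y|_\infty\le1,\ \ |a_j\cdot y|\le\Delta_j\text{ for all sharp }j\}.$$
*Then $\mathbb P\big(|g(X)|\ge c|g(x)|\big)\ge c\rho(x)\operatorname{vol}K_x$.*

*Proof.* We may assume that $\operatorname{vol}K_x>0$.

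*Step 1: isolated steep neurons.* Let $j$ be sharp, with $|D_j(x)|\le1$ and $|w_j|\gamma_j/R\ge A$, for a constant $A\ge1$ chosen below. We claim that $|g|\ge|v_j|/4$ on a set of volume at least $c\gamma_j/R$ within distance $3$ of $x$.

Let $p$ be the projection of $x$ on $\{D_j=0\}$, and let $Z$ be the unit disc about $p$ in that hyperplane. If $d=1$, then $Z=\{p\}$, with counting measure.

Take another sharp neuron $l$, oriented so that $a_j\cdot a_l\ge0$. Let $a_l^\perp$ be the component of $a_l$ orthogonal to $a_j$. Then
$$\max_Z|D_l|=|D_l(p)|+|a_l^\perp|,\qquad|a_j-a_l|\le\sqrt2\,|a_l^\perp|,\qquad t_j-t_l=(a_j-a_l)\cdot p+D_l(p).$$
Since $|p|\le R+1$, these relations give $\gamma_j\le3R\max_Z|D_l|$.

A nonzero affine function $D$ satisfies $|D|\le\varepsilon\max_Z|D|$ on at most a fraction $C\varepsilon$ of $Z$. Thus there is a constant $c_1\in(0,1]$ such that, with $\delta=c_1\gamma_j/R$, at least half of the points $y\in Z$ satisfy $|D_l(y)|>2\delta$ for every sharp $l\ne j$.

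For such a point, restrict $g$ to the segment $y+s\delta a_j$, $|s|\le2$, which lies in the ball of radius $2R$. Neuron $j$ becomes $v_j\tanh(|w_j|\delta s)$. Every other $\ell_l$ has slope at most $1$ or has no zero on the segment. With $A=1/(c_1\varepsilon_0)$, Proposition 3.2 and Fubini's theorem prove the claim.

*Step 2: the general case.* Let $E$ be the set of sharp neurons with $\Delta_j>|D_j(x)|$ and $|w_j|\Delta_j>A$. Since $|w_j|\le B$, each $j\in E$ has $\Delta_j=\gamma_j/R$. So Step 1 applies to it, and $\operatorname{vol}K_x\le C\gamma_j/R$.

For $j\notin E$, either $\ell_j$ does not change sign on $K_x$, or it stays within $\max(A,\sqrt d)$ of $\ell_j(x)$. Proposition 3.1 therefore applies, with some constant $c_2$, to the network $\tilde g$ obtained by deleting the neurons in $E$. Note that $|g-\tilde g|\le V:=\sum_{j\in E}|v_j|$.

If $V\le c_2|g(x)|/4$, then on a subset of $K_x$ of volume at least $c_2\operatorname{vol}K_x$ we have
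$$|g|\ge c_2(|g(x)|-V)-V\ge c_2|g(x)|/2 .$$
Otherwise, some $j\in E$ has $|v_j|\ge c_2|g(x)|/(4M)$, and we use Step 1. In both cases (5) finishes the proof. ∎

Fix $M$, $k$ and $W\ge1$. Let $\mathcal G$ be the set of networks in $\mathcal F_M(B)$ that have at most $k$ neurons with $|w_j|>W$ in the original coordinates. Let
$$U=\{\mathbf g/|\mathbf g|:\ g\in\mathcal G,\ \mathbf g\neq0\}.$$
Constants may now also depend on $W$.

**Proposition 3.4.** *With probability at least $1-Cn^{-2}$, for all $\varepsilon\in(0,1]$,*
$$\mathcal N(U,\varepsilon)\le N^{d\lfloor k/2\rfloor}\Big(\frac{\log n}{\varepsilon}\Big)^C .$$

*Proof.* After rescaling, each $g\in\mathcal G$ has at most $k$ sharp neurons. We sort the networks into types that do not depend on the data, and cover each type separately.

*Step 1: types.* For each dyadic $r\le1$, fix a maximal $(r/R)$-separated subset $\mathcal H_r$ of $S^{d-1}\times[-2R,2R]$, with respect to $\|\cdot\|$. It has at most $CR(R/r)^d$ points. A ball of radius $\lambda r/R$, $\lambda\ge1$, contains at most $C\lambda^d$ of them.

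For a sharp neuron, let $r_j$ be the dyadic number with
$$r_j\le\max(\gamma_j/R,1/N)<2r_j .$$
Choose $\bar H_j=(\bar a_j,\bar t_j)\in\mathcal H_{r_j}$ within $r_j/R$ of $H_j$.

If $\gamma_j<1$, let $\nu(j)\ne j$ be a nearest sharp neuron. Then $\gamma_{\nu(j)}\le\gamma_j$, so $r_{\nu(j)}\le r_j$. Choose one *root* on each cycle of the map $\nu$. The cycles are disjoint and have length at least two, so **there are at most $\lfloor k/2\rfloor$ roots**. Iterating $\nu$ leads from every $j$ with $\gamma_j<1$ to a root.

The *type* of $g$ consists of the set of sharp indices, the map $\nu$, the roots, the $r_j$ and the $\bar H_j$. All of these except the $\bar H_j$ can be chosen in $(\log n)^C$ ways. We count the choices of $\bar H_j$ as follows.

- If $\gamma_j=1$, then $r_j>1/(2R)$, and there are at most $CR^{2d+1}$ choices.
- If $j$ is a root, there are at most $CR^{d+1}r_j^{-d}$ choices.
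- Otherwise, $\operatorname{dist}(\bar H_j,\bar H_{\nu(j)})\le\gamma_j+2r_j/R\le4Rr_j$. Once $\bar H_{\nu(j)}$ is known, there are at most $CR^{2d}$ choices.

Consequently, for every $\Pi\ge1$,
$$\#\Big\{\text{types with }\prod_{j\text{ root}}r_j^{-1}\le\Pi\Big\}\le\Pi^d(\log n)^C. \tag{6}$$
The value $\Pi=(2N)^{\lfloor k/2\rfloor}$ includes all types.

*Step 2: an envelope for each type.* Fix a type and a point $|x|\le R$. Put $\bar D_j(x)=\bar a_j\cdot x-\bar t_j$ and $\bar\Delta_j=\max(|\bar D_j(x)|,r_j)$. Note that $|D_j(x)-\bar D_j(x)|\le r_j$.

Add $d$ further indices, for which the $\bar a_j$ are the coordinate vectors, $\bar t_j=0$ and $\bar\Delta_j=1$. Define
$$\omega(x)=\sum_{|I|=d}\frac{|\det(\bar a_j)_{j\in I}|}{\prod_{j\in I}\bar\Delta_j},\qquad s(x)=\min\Big(1,\ \frac{C_1\,\omega(x)\log n}{n\rho(x)}\Big),$$
and put $s=0$ outside the ball of radius $R$. Work on the event that (V1) holds and all inputs lie in this ball. We claim that, for $C_1$ large, every $g$ of the given type satisfies
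$$g(x_i)^2\le s(x_i)\,|\mathbf g|^2,\qquad i=1,\dots,n. \tag{7}$$
This is trivial when $s(x_i)=1$. Fix $x=x_i$.

Suppose first that $\Delta_j<r_j$ for some sharp $j$. By the definitions, this forces $N=n$ and $r_j\le1/n$, so $\bar\Delta_j\le2/n$. Taking for $I$ the index $j$ and $d-1$ suitable coordinate indices gives $\omega(x)\ge n/(2\sqrt d)$. By (5), $s(x)=1$.

Suppose now that $\Delta_j\ge r_j$ for all sharp $j$, so that $\bar\Delta_j\le2\Delta_j$. Let $I$ give the largest term of $\omega(x)$. By Cramer's rule, every vector $\bar a_j/\bar\Delta_j$ is a combination of those indexed by $I$, with coefficients in $[-1,1]$. Hence
$$\bar K:=\{y:|\bar a_j\cdot y|\le\bar\Delta_j\text{ for all }j\}\ \supset\ \{y:|\bar a_j\cdot y|\le\bar\Delta_j/d\text{ for }j\in I\},$$
and $\operatorname{vol}\bar K\ge(2/d)^d/\omega(x)$.

For $y\in\bar K$ and sharp $j$, we have $|a_j\cdot y|\le\bar\Delta_j+\sqrt d\,r_j\le(2+\sqrt d)\Delta_j$. Thus $\operatorname{vol}K_x\ge c/\omega(x)$. By Proposition 3.3, the set $\{|g|\ge c|g(x)|\}$ has probability at least $c\rho(x)/\omega(x)$.

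If $s(x)<1$ and $C_1$ is large, this probability exceeds the threshold in (V1). Then $|\mathbf g|^2\ge c\,g(x)^2\,n\rho(x)/\omega(x)$, which proves (7).

*Step 3: the size of the envelope.* In each nonzero term of $\omega$, substitute $z_j=\bar D_j(x)\in[-3R,3R]$ for $j\in I$. The Jacobian cancels the determinant, and the integral is bounded by a product of one-dimensional integrals. Since $r_j>1/(2n)$,
$$\int_{|x|\le R}\omega(x)\,dx\le(CR+C\log n)^d .$$
Therefore $n\,\mathbb Es(X)\le(\log n)^C$. There are at most $n^C$ types. By (3) and a union bound, with probability at least $1-n^{-2}$, all of them satisfy $\sum_is(x_i)\le(\log n)^C$.

By (7) and (V2), the normalized output vectors of one type have covering number at most $(\log n/\varepsilon)^C$. We conclude by (6). ∎

From now on, write
$$\Gamma=2d\lfloor k/2\rfloor\log N .$$

**Corollary 3.1.** *Let $S=\sup_{u\in U}\langle\xi,u\rangle$. For $0\le z\le2\log n$,*
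$$\mathbb P\big(S^2>\Gamma+C\log\log n+2z\big)\le e^{-z}+Cn^{-2}.$$

*Proof.* We have $S\ge0$ because $U=-U$. Condition on inputs for which Proposition 3.4 holds. Take an $\varepsilon$-net $U_0\subset U$ with $\varepsilon=1/\log n$ and $2\log|U_0|\le\Gamma+C\log\log n$. Except with probability $e^{-z}$, the maximum of $\langle\xi,u\rangle$ over $U_0$ is at most $(2\log|U_0|+2z)^{1/2}$.

Consider the supremum of $\langle\xi,u-u'\rangle$ over $u,u'\in U$ with $|u-u'|\le\varepsilon$. By Dudley's bound, its mean is at most
$$C\int_0^\varepsilon\sqrt{\log n+\log(1/t)}\,dt\le C/\sqrt{\log n}.$$
It is an $\varepsilon$-Lipschitz function of $\xi$, so it exceeds its mean by $2/\sqrt{\log n}$ with probability at most $n^{-2}$. Add the two bounds and square. The cross term is $O(1)$. ∎

It remains to show that the neurons which reproduce the target cannot be steep. Identifying neurons by their complex poles goes back to Fefferman [16]. Limits of shallow tanh networks are also studied in [17].

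**Proposition 3.5.** *For every $m$ there are $W\ge B^*$ and $\varepsilon_1>0$ such that the following holds. If $f\in\mathcal F_m(\infty)$ has fewer than $m^*$ neurons with $|w_j|\le W$, then*
$$\mathbb P\big(|f(X)-T(X)|\ge\varepsilon_1\big)\ge\varepsilon_1 .$$

*Proof.* Suppose not. Letting $W\to\infty$ and $\varepsilon_1\to0$ gives a sequence of networks $f$ that tends to $T$ in probability. We omit the sequence index and pass to subsequences freely. We may assume that $f\to T$ almost everywhere. We may also assume that each $w_j$ either converges (a *slow* neuron), or tends to infinity with a convergent direction (a *fast* neuron). Fewer than $m^*$ neurons are slow.

Choose a direction that is not orthogonal to any of these limiting directions, to any $w_j^*$, or to any nonzero $w_i^*\pm w_j^*$. On each line in that direction, $T$ is irreducible with $m^*$ neurons and the fast slopes tend to infinity. By Fubini's theorem, $f\to T$ almost everywhere on one such line. So we may take $d=1$.

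*Step 1: removing the fast neurons.* We may assume that the zeros of the fast $\ell_j$ converge in $[-\infty,\infty]$. After a translation and changes of sign, all fast $\ell_j$ are positive on $[-1,4]$. All neurons of $f-T$ are then tame on this interval, with a uniform constant. By Proposition 3.1, convergence in measure implies that $f-T\to0$ uniformly on $[0,3]$.

Write $f-T=h+\phi_++\phi_-$. Here $\phi_+$ is the sum of the terms $v_j(\tanh\ell_j-1)$ over the fast neurons with increasing $\ell_j$, and $\phi_-$ is the same sum over those with decreasing $\ell_j$. The network $h$ consists of a constant, the slow neurons, and $-T$. Let $Z=\sup_{[0,3]}(|\phi_+|+|\phi_-|)$.

Multiply $\phi_+$ by the product of $1+e^{-2\ell_j}$ over its neurons. This product lies in $[1,2^m]$ on $[0,3]$, and the result is an exponential sum all of whose exponents tend to $-\infty$. In (4) with $\eta=1/J$, we have $q_J=1$ and $q_r\to0$ for $r<J$. Hence $|\phi_+|\le o(1)Z$ on $[1,3]$. Symmetrically, $|\phi_-|\le o(1)Z$ on $[0,2]$.

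Next write $h=P/Q$, with
$$Q(z)=\prod_j(\cosh w_jz+\tanh b_j\,\sinh w_jz),$$
where the product runs over the neurons of $h$. We have $c\le Q\le C$ on $[0,3]$, and $P$ is an exponential sum with boundedly many terms and bounded exponents. For every $r$,
$$\sup_{z\in\mathbb C,\,|z|\le r}|P(z)|\le C(r)\sup_{[1,2]}|P|. \tag{8}$$
Indeed, $P$ solves a monic linear differential equation of fixed order with bounded constant coefficients. Solutions depend continuously on the coefficients and the initial data, and no nonzero solution vanishes on $[1,2]$. So (8) follows by compactness, after normalizing the initial data.

On $[1,2]$ we have $h=o(1+Z)$, and by (8) the same holds on $[0,3]$. Then $\phi_+=(f-T)-h-\phi_-=o(1+Z)$ on $[0,2]$, and likewise $\phi_-=o(1+Z)$ on $[1,3]$. Altogether $Z=o(1+Z)$. Hence $Z\to0$, and $h\to0$ uniformly on $[1,2]$.

*Step 2: comparing poles.* By (8), $P\to0$ locally uniformly in $\mathbb C$. We may assume that $Q$ converges locally uniformly to an entire function, which equals $1$ at the origin. Thus $h\to0$ on every circle that avoids the zeros of this limit.

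Orient the nonconstant neurons of $h$ so that $w_j>0$. Neuron $j$ has simple poles with residue $v_j/w_j$ at the points $t_j+iqs_j$, $q$ odd, where $t_j=-b_j/w_j$ and $s_j=\pi/(2w_j)\ge c$. We may assume that each pair $(t_j,s_j)$ converges or tends to infinity. In the second case its poles leave every bounded set.

Group the other neurons into clusters according to their limit $(t,s)$. For a cluster $\mathcal C$ and an integer $p\ge0$, put
$$\mu_{\mathcal C,p}(q)=\sum_{j\in\mathcal C}\frac{v_j}{w_j}\big(t_j-t+iq(s_j-s)\big)^p .$$
Integrate $(z-\zeta)^ph(z)$ over a small circle about a point $\zeta$. We find that the sum of $\mu_{\mathcal C,p}(q)$, over all clusters and odd $q$ with $t+iqs=\zeta$, tends to zero.

We show by induction on increasing $s$ that $\mu_{\mathcal C,p}(q)\to0$ for all $p$ and $q$. Take $\zeta=t+iqs$ with $q$ an odd prime. The contributions of clusters with smaller $s$ tend to zero by induction. A different cluster $(t',s')$ with $s'\ge s$ contributes only if $t'=t$ and $s'/s=q/q'$ for an integer $0<q'<q$. This fraction is reduced, so each such cluster contributes for at most one prime.

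Hence $\mu_{\mathcal C,p}(q)\to0$ for infinitely many $q$. Since $\mu_{\mathcal C,p}$ is a polynomial of degree at most $p$, it tends to zero for every $q$. This completes the induction.

The neurons of $T$ lie in $m^*$ different clusters, and one of these contains no neuron of $f$. For that cluster, $\mu_{\mathcal C,0}=-v_j^*/w_j^*$ is a nonzero constant. This is a contradiction. ∎

We can now determine the degree of overfitting.

**Theorem 3.1.** *Let $m=m^*+k$ with $k\ge0$, and let $B=B_n\in[B^*,\infty]$. With probability tending to one,*
$$\Big|\Lambda_m-2d\Big\lfloor\frac k2\Big\rfloor\log\min(B,n)\Big|\le C\log\log n .$$
*Moreover, for $0\le z\le2\log n$,*
$$\mathbb P\big(\Lambda_m>\Gamma+C\log\log n+2z\big)\le e^{-z}+Cn^{-2}. \tag{9}$$

*Proof. Upper bound.* Put $M=m+m^*$, so that $g=f-T\in\mathcal F_M(B)$. Apply Corollary 3.1 with $M$ in place of $k$ and $z=2\log n$. With probability at least $1-Cn^{-2}$, all such $g$ satisfy $\langle\xi,\mathbf g\rangle\le C\sqrt{\log n}\,|\mathbf g|$.

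Take $W$ from Proposition 3.5. If $f$ has fewer than $m^*$ neurons with $|w_j|\le W$, then (V1) gives $|\mathbf g|^2\ge\varepsilon_1^3n/2$. By (2),
$$G(f)\le-cn. \tag{10}$$
For every other $f$, the network $g$ has at most $k$ neurons with $|w_j|>W$. So $g\in\mathcal G$, and
$$G(f)\le2S|\mathbf g|-|\mathbf g|^2=S^2-(S-|\mathbf g|)^2. \tag{11}$$
Corollary 3.1 now gives (9). Taking $z=\log\log n$ gives the upper half of the first claim.

*Lower bound.* We use the original coordinates. In them $\rho\ge c$ on the ball of radius $3$, and, by (5), $\rho\le(\log n)^C$ on the ball of radius $R_0$. Let $L=(\log n)^{C_2}$, with $C_2$ large. Since $\Lambda_m\ge0$, we may assume that $k\ge2$ and $N\ge L^3$. Put $\lambda=N/L$.

Choose a family $\mathcal A$ of at least $c(\lambda/L)^d$ hyperplanes $H=(a,t)$, with $t\in[\frac12,1]$ and mutual distances at least $L/\lambda$. To each of them attach the two-neuron bump
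$$g_H(x)=\psi\big(\lambda(a\cdot x-t)\big),\qquad\psi(s)=\tanh(s+1)-\tanh(s-1).$$
We have $\psi\ge c$ on $[-1,1]$ and $0<\psi(s)\le Ce^{-2|s|}$.

The slab $|a\cdot x-t|\le1/\lambda$ has probability at least $c/\lambda$, and $n/\lambda\ge L$. By Chernoff's bound and a union bound, with probability tending to one,
$$|\mathbf g_H|^2\ge cn/\lambda\qquad\text{for all }H\in\mathcal A .$$

Outside the wider slab $|a\cdot x-t|\le\sigma:=(\log n)/\lambda$, we have $g_H\le Cn^{-2}$. Suppose that the wide slabs of $H\ne H'$ meet inside the ball of radius $R_0$. Orient them so that $a\cdot a'\ge0$. Then $|t-t'|\le2\sigma+R_0|a-a'|$, so the separation gives $|a-a'|\ge cL/(\lambda R_0)$. This is impossible for $d=1$. For $d\ge2$, the intersection has volume at most $CR_0^{d-2}\sigma^2/|a-a'|$ within the ball.

This part of the intersection therefore has probability at most $(\log n)^C/(\lambda L)$, with $C$ independent of $C_2$. Note that $n/(\lambda L)\ge1$. By (3), with probability tending to one, each intersection contains at most $(\log n)^Cn/(\lambda L)$ inputs. For $C_2$ large, the unit vectors $u_H=\mathbf g_H/|\mathbf g_H|$ then satisfy
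$$0\le\langle u_H,u_{H'}\rangle\le(\log n)^C/L\le\varepsilon:=1/\log n\qquad(H\neq H').$$

Condition on such inputs. Take $\lfloor k/2\rfloor$ disjoint subfamilies of $\mathcal A$, each of size $J\ge c(N/L^2)^d$. Let $Y_r$ be the maximum of $\langle\xi,u_H\rangle$ over the $r$-th subfamily, attained at $H_r$. By Slepian's inequality, $Y_r$ stochastically dominates
$$\sqrt{1-\varepsilon}\,\max_{1\le i\le J}Z_i+\sqrt\varepsilon\,Z_0,$$
where the $Z_i$ are independent standard Gaussians. Since $J\to\infty$, with probability tending to one we have $\max_iZ_i\ge(2\log J-2\log\log J)^{1/2}$ and $|Z_0|\le\log\log n$. Hence, with probability tending to one,
$$Y_r^2\ge2d\log N-C\log\log n\qquad\text{for every }r .$$

The network $f=T+\sum_rY_r\,g_{H_r}/|\mathbf g_{H_r}|$ belongs to $\mathcal F_m(B)$. Its gain is
$$G(f)=2\sum_rY_r^2-\Big|\sum_rY_ru_{H_r}\Big|^2\ge(1-k\varepsilon)\sum_rY_r^2\ge\Gamma-C\log\log n .\qquad∎$$

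The constant has a simple meaning. A pair of neurons can form a slab of width about $1/N$ in about $N^d$ distinguishable positions, and the best of them gains $2\log N^d$. The upper bound shows that no other use of the redundant neurons does better at this order.

## 4. Overfitting solutions and width selection

### 4.1. The form of the solutions

The infimum of the training error need not be attained. We call $\hat f\in\mathcal F_m(B)$ an *overfitting solution* if $G(\hat f)\ge\Lambda_m-1$. As in [2], we measure its error at the training inputs.

**Corollary 4.1.** *In the setting of Theorem 3.1, with probability tending to one, every overfitting solution has the following properties.*

*(a) Its error satisfies $\big|\tau^{-1}|\hat{\mathbf f}-\mathbf T|-\sqrt\Gamma\big|\le C\sqrt{\log\log n}$.*

*(b) If $k\ge2$ and $\log N/\log\log n\to\infty$, it contains $\lfloor k/2\rfloor$ disjoint pairs of neurons such that the two hyperplanes of each pair are within distance $(\log n)^C/N$. Its largest input weight has norm at least $N/(\log n)^C$.*

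*Proof.* Since $G(\hat f)\ge-1$, case (10) is excluded. By Theorem 3.1, inequality (11) and Corollary 3.1,
$$\Gamma-C\log\log n\le S^2-(S-|\mathbf g|)^2\le S^2\le\Gamma+C\log\log n .$$
This proves (a).

For (b), let $L=(\log n)^{C_3}$. Repeat Proposition 3.4 and Corollary 3.1 using only the types counted in (6) with $\Pi=N^{\lfloor k/2\rfloor}/L$. With probability tending to one, networks of these types have gain at most $\Gamma-2d\log L+C\log\log n$, with $C$ independent of $C_3$. For large $C_3$, this is below $\Lambda_m-1$.

So the type of $\hat f-T$ satisfies $\prod_{\text{roots}}r_j^{-1}>N^{\lfloor k/2\rfloor}/L$. Each factor is at most $2N$, and $N/L\to\infty$. Hence there are exactly $\lfloor k/2\rfloor$ roots, and each has $\gamma_j<2Rr_j\le CRL/N$.

The pairs $(j,\nu(j))$, for $j$ a root, lie on different cycles and are therefore disjoint. They belong to $\hat f$, because the neurons of $T$ are not sharp. Returning to the original coordinates does not increase their distances. The claim on the largest weight follows from (9) with $N/L$ in place of $B$. ∎

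### 4.2. The minimal penalty

Fix a largest candidate width $\bar m\ge m^*$. Put $\mathrm{RSS}_m=\inf_{\mathcal F_m(B)}\mathrm{RSS}$, and let $\hat m$ minimize
$$\mathrm{IC}(m)=n\log\mathrm{RSS}_m+\kappa\,m\log n,\qquad0\le m\le\bar m .$$
This criterion does not require knowledge of $\tau$. Each neuron has $d+2$ parameters, so BIC is the case $\kappa=d+2$.

**Corollary 4.2.** *Let $B=n^\alpha$ with $0<\alpha\le\infty$, where $\alpha=\infty$ means unrestricted weights. Put $\kappa^*=d\min(\alpha,1)$.*

*(a) If $\kappa>\kappa^*$, then $\mathbb P(\hat m=m^*)\to1$.*

*(b) If $0\le\kappa<\kappa^*$ and $\bar m\ge m^*+2$, then $\mathbb P(\hat m>m^*)\to1$.*

*(c) For BIC, almost surely $\hat m=m^*$ for all large $n$.*

*Proof.* We have $\mathrm{RSS}_m=|\xi|^2-\Lambda_m$, and $|\xi|^2/n\to1$ almost surely. For $m<m^*$, the argument for (10) applies to every network in $\mathcal F_m(B)$. Its failure probability is summable, so almost surely these widths are eventually rejected.

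For $m=m^*+k$, inequality (9) shows that almost surely $0\le\Lambda_m\le C\log n$ for all large $n$. Therefore
$$\mathrm{IC}(m^*)-\mathrm{IC}(m)=(1+o(1))(\Lambda_m-\Lambda_{m^*})-\kappa k\log n .$$
By Theorem 3.1, this difference divided by $\log n$ tends in probability to $2\kappa^*\lfloor k/2\rfloor-\kappa k$. In case (a), the limit is negative for all $k\ge1$. In case (b), it is positive for $k=2$.

For (c), take $z=\frac54\log n$ in (9). By the Borel–Cantelli lemma, almost surely
$$\limsup_{n\to\infty}\frac{\Lambda_m}{\log n}\le2d\lfloor k/2\rfloor+\frac52<(d+2)k\qquad\text{for }1\le k\le\bar m-m^* .$$
Since $\Lambda_{m^*}\ge0$, the claim follows. ∎

For a minimal example, take a scalar Gaussian input, a target with one neuron, and unrestricted weights. A network with two neurons gains $O(\log\log n)$. With three or four neurons it gains about $2\log n$, and with five or six about $4\log n$. The minimal penalty is $\log n$ per neuron, one third of the BIC penalty.

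## 5. Conclusion

We have determined the degree of overfitting of a tanh perceptron up to $O(\log\log n)$, for any fixed dimension, target and number of redundant neurons, and for any bound on the input weights that admits the target. Redundant neurons fit noise in pairs. The gain of a pair grows with the logarithm of the weight bound, and saturates when that bound reaches the sample size. As a result, BIC remains consistent without any restriction on the weights.

Several questions are not answered here. We have not identified the $\log\log n$ term or a limit law. Our constants grow rapidly with the width, which is why the largest candidate width is fixed. Corollary 4.1 concerns the training inputs, and the error at new inputs needs a separate analysis. Finally, our results describe almost global minimizers, and it would be interesting to know how long gradient descent takes to form such pairs.
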